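# Stochastic Approximation for Consensus: Exact Noise Conditions via Nested Partitions of Backward Products

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which noises a linear consensus algorithm can tolerate over all ergodic switching networks. Ergodicity of backward products is known to characterize mean square consensus when the noise input has summable variances and summable correlations. We replace these hypotheses by a necessary and sufficient condition. It applies to noise of arbitrary law, and to consensus both in $L^p$ and with probability one. The main tool is deterministic. Any ergodic sequence of $m\times m$ matrices with unit row sums and bounded products generates $m-1$ nested partitions of time, and consensus along a given noise path is decided by one weighted series and by weighted sums over the blocks. We then find the exact condition on the link noises for stochastic approximation, assuming a strongly connected set of possible links, bounded delays, and switching independent of the noise. For synchronous updates the result covers all ergodic networks. For asynchronous updates it assumes power law step sizes and joint connectivity, with a moment bound on the connectivity interval in the $L^p$ case. For zero mean Gaussian link noise, the mean square and probability one conditions coincide. For stationary noises that are uncorrelated across links, we obtain the critical step size exponent from the spectral measures.**

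***Index Terms*—Backward product, consensus, correlated noise, delay, ergodicity, mean square convergence, probability one convergence, stochastic approximation.**

## I. Introduction

When agents average noisy measurements of each other's states, a decreasing step size is the standard device for keeping the noise from accumulating [8], [9], [12]. The resulting algorithms, including their delayed and asynchronous versions, can be written as

$$Y_{t+1}=A_tY_t+\xi_{t+1},\qquad t\ge0,\tag{1}$$

where $Y_t\in\mathbb R^m$, $m\ge2$, the matrix $A_t$ has unit row sums, and $\xi_{t+1}$ is the noise input.

Huang [6, Th. 3] identified what the matrices must satisfy. Let each $A_t$ be a stochastic matrix and let $\xi_{t+1}=H_tV_t$, where $\{V_t\}$ has zero mean and is independent of $\{(A_t,H_t)\}$. Assume

$$\sum_tE|H_t|^2E|V_t|^2<\infty,\qquad |E[V_sV_t^T]|\le\phi_{|t-s|}\big(E|V_s|^2E|V_t|^2\big)^{1/2},\qquad\sum_k\phi_k<\infty.\tag{2}$$

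Then mean square consensus holds from every initial time and state if and only if the backward products of $\{A_t\}$ are ergodic with probability one. This yields mean square consensus for synchronous and asynchronous stochastic approximation over jointly connected digraphs [6, Ths. 14, 15]. The sample path behavior was left open there.

Later work has enlarged the class of networks. Markovian switching is treated in [7]. Growing connectivity intervals are treated in [3], for balanced digraphs and $\tilde\rho$-mixing noise. Probability one results are available under eigenvalue conditions [1] and for fixed or uniformly jointly connected topologies [4], [12]. These works give sufficient conditions on the noise, but do not determine which noises can be tolerated under switching.

Exact noise conditions are known in classical stochastic approximation, where the Kushner–Clark condition [11] is necessary as well as sufficient [21]. Long range dependent noise has also been studied in that setting [2]. However, that theory concerns a fixed mean field and the single time scale set by the step sizes. A switching network can have several time scales, and it can resonate with the noise.

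*Example:* Take two nodes, unit weights, zero initial states, and step sizes $a_t=(t+1)^{-\gamma}$, $\gamma\in(1/2,1]$. Let the two link noises be independent, zero mean, stationary Gaussian sequences with covariance $r(t)=(-1)^t(1+|t|)^{-1/2}$. These correlations are not summable, so (2) fails. If both links are active at even times only, the sum of the two states at time $t$ has variance

$$2\sum_{s,s'<t,\ s,s'\text{ even}}a_sa_{s'}(1+|s-s'|)^{-1/2}.$$

This is unbounded when $\gamma\le3/4$, and consensus fails. We will see that when $\gamma>3/4$, every jointly connected network that has bounded delays and is independent of the noise reaches consensus, in mean square and with probability one. ♢

The main difficulty in obtaining an exact condition is probability one convergence. The state is $\sum_{s\le t}\Phi_{t,s}\xi_s$, where $\Phi_{t,s}$ is a backward product, so all coefficients change with $t$ and convergence theorems for series do not apply. Maximal inequalities for such sums are known for martingale noise and contractions of a 2-smooth normed space [13], and they can fail for general semigroups in infinite dimensions [20]. Here there is no martingale structure, and ergodicity provides no rate of forgetting.

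Our approach is to partition time according to when the backward products lose approximate rank. This reduces (1), path by path, to $m$ ordinary series whose coefficients are bounded and do not depend on the noise. We are not aware of an earlier reduction of this kind for arbitrary ergodic products.

The contributions are the following:

- For each ergodic sequence with unit row sums and bounded products, and each noise path, we give a necessary and sufficient condition for consensus (Theorem 4).
- We replace (2) by the exact noise condition under which ergodicity characterizes consensus for all such sequences, in $L^p$ and with probability one (Theorem 7).
- For strongly connected link sets, we obtain the exact noise condition for the algorithms of [6, Ths. 14, 15] (Theorems 8 and 9). The asynchronous $L^p$ statement uses a moment bound on the connectivity interval. For the noises considered in [6], we remove that bound and the other extra hypothesis of [6, Th. 15].
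- We evaluate the condition for Gaussian noise and for stationary noises that are uncorrelated across links (Corollary 11 and Theorem 12).

Section II describes the model. Section III gives the pathwise condition, and Section IV the noise condition for (1). Section V treats stochastic approximation, Section VI treats correlated noises, and Section VII concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the Frobenius norm, and $\|\cdot\|$ for the maximum norm of a vector and the induced norm of a matrix. Superscripts index coordinates. The vector of ones is $\mathbf 1$ and the $i$th unit vector is $e_i$. The disagreement of a vector is

$$\delta(y)=\min_{c\in\mathbb R}\|y-c\mathbf 1\|=\tfrac12\max_{i,j}|y^i-y^j|.$$

Time intervals consist of integers, and w.p.1 means with probability one. The constant $C$ may change from line to line.

## II. The Consensus Model

### A. The Algorithm

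We use the model of [6]. There are $n\ge2$ nodes and a fixed set $\mathcal E$ of possible links, where $(k,i)\in\mathcal E$, $k\ne i$, means that node $i$ may receive from node $k$. Each link carries a real noise process $\{w^{ik}_t,t\ge0\}$. The joint law of these processes is arbitrary.

Fix constants $0<\underline b<\overline b$ and an integer $d^*\ge0$. A *network* is a random process, independent of the noise, which specifies at each time $t$:

- a set of active links $\mathcal E_t\subset\mathcal E$;
- weights $b_{ik}(t)$, $k\neq i$, which lie in $[\underline b,\overline b]$ if $(k,i)\in\mathcal E_t$ and are zero otherwise;
- integer delays $0\le d^{ik}_t\le\min\{t,d^*\}$.

Starting from $X_0=[x^1_0,\dots,x^n_0]^T$, the nodes update by

$$x^i_{t+1}=x^i_t+a_{\theta^i_t}\sum_{k:(k,i)\in\mathcal E}b_{ik}(t)\big(x^k_{t-d^{ik}_t}+w^{ik}_t-x^i_t\big).\tag{3}$$

Under the synchronous rule (SU), $\theta^i_t=t$. Under the asynchronous rule (AU), $\theta^i_t$ is the number of times in $[1,t]$ at which node $i$ has an active incoming link.

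### B. Assumptions and Modes of Convergence

Assumption (A0) is in force whenever (3) is considered. The other two are used only where stated.

**(A0)** The digraph with links $\mathcal E$ is strongly connected. The step sizes are deterministic and positive, $a_t\to0$, and $\sum_ta_t=\infty$. ♢

**(A1)** $\alpha(t+1)^{-\gamma}\le a_t\le\beta(t+1)^{-\gamma}$, where $0<\alpha\le\beta$ and $\gamma\in(1/2,1]$. ♢

**(A2)** W.p.1 there is a finite integer $\Delta\ge1$ such that the union of any $\Delta$ consecutive sets $\mathcal E_t$ forms a strongly connected digraph. We let $\Delta$ denote the least such integer, which may be random. ♢

A *mode* $\mathsf M$ is either convergence w.p.1 or convergence in $L^p$ for a fixed $1\le p<\infty$. In the mode $L^p$, initial states and all terms of a convergent sequence are required to belong to $L^p$. The mode $L^2$ is mean square convergence.

*Definition 1:* A sequence $\{Y_t\}$ reaches consensus in mode $\mathsf M$ if $Y_t\to y^*\mathbf 1$ in that mode for some real random variable $y^*$. ♢

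*Definition 2:* Let $\mathcal G$ be a $\sigma$-field. A real random sequence $\{\eta_t\}$ is *$\mathcal G$-summable* in mode $\mathsf M$ if $\sum_tc_t\eta_t$ converges in that mode whenever the $c_t$ are $\mathcal G$-measurable and $|c_t|\le1$. If this is required only for deterministic $c_t$, the sequence is *multiplier summable*. ♢

In the mode w.p.1, the exceptional null set may depend on $\{c_t\}$. The property is therefore much weaker than absolute summability.

### C. Vector Form

For matrices $\{A_t,t\ge0\}$, write $\Phi_{t,s}=A_{t-1}\cdots A_s$ for $t>s$, and let $\Phi_{s,s}$ be the identity.

*Definition 3:* A sequence of real matrices is *$K$-averaging* if $A_t\mathbf 1=\mathbf 1$ and $\|\Phi_{t,s}\|\le K$ for all $t\ge s$. It is *ergodic* if $\delta(\Phi_{t,s}y)\to0$ as $t\to\infty$ for all $s$ and $y$. A random sequence is *averaging* if it is $K$-averaging w.p.1 for a deterministic $K$. ♢

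Stochastic matrices are 1-averaging, and for them this is the usual ergodicity of backward products [18]. In general,

$$\delta(\Phi_{t,s}y)\le K\delta(y),\qquad\|\Phi_{t,s}y-y\|\le(1+K)\delta(y).\tag{4}$$

For an ergodic sequence, the second inequality shows that $\{\Phi_{t,s}y,t\ge s\}$ is Cauchy. Hence there are vectors $\pi_s$ with

$$\lim_{t\to\infty}\Phi_{t,s}=\mathbf 1\pi_s^T,\qquad\pi_s^T=\pi_{s+1}^TA_s,\qquad\pi_s^T\mathbf 1=1,\qquad\|\mathbf 1\pi_s^T\|\le K.\tag{5}$$

For stochastic matrices, $\{\pi_s\}$ is Kolmogorov's absolute probability sequence; see [19].

Stack the states of (3) as $\mathbf X_t=[X_t;\dots;X_{t-d^*}]$, with $X_t=0$ for $t<0$. Then (3) takes the form (1) with $m=n(d^*+1)$ and matrices $\mathbf A_t$ of unit row sums.

Choose $j_0$ such that $n\overline b\,a_j\le1$ for $j\ge j_0$. Under either rule, a node uses each step size index for at most one update with an active link. So at most $nj_0$ of the $\mathbf A_t$ fail to be stochastic, and $\{\mathbf A_t\}$ is averaging with $K=(1+2n\overline b\sup_ja_j)^{nj_0}$.

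We call a network *ergodic*, for the rule in use, if $\{\mathbf A_t\}$ is ergodic w.p.1. By [6, Cor. 13], under (A1)–(A2) and either rule, the backward products started after the last nonstochastic factor are ergodic w.p.1. Finitely many earlier factors do not affect Definition 3. Thus

$$\text{(A1) and (A2) imply that the network is ergodic.}\tag{6}$$

## III. Pathwise Condition for Consensus

### A. Reduction to Block Sums

In this section $\{A_t\}$ is deterministic. Set $\xi_0=Y_0$, so that $Y_t=\sum_{s=0}^t\Phi_{t,s}\xi_s$. For a finite interval $I=[u,v]$, define

$$R_I=\max_{t\in I}\ \delta\Big(\sum_{s=u}^t\Phi_{v,s}\xi_s\Big).\tag{7}$$

The coefficient of $\xi_s$ in (7) does not depend on $t$. Limits over a family of intervals are taken as the left endpoint tends to infinity.

*Theorem 4:* Let $\{A_t\}$ be $K$-averaging and ergodic. There are nested partitions $\mathcal P_1,\dots,\mathcal P_{m-1}$ of $[0,\infty)$ into finite intervals, depending only on $\{A_t\}$ and measurably so, with the following properties. Let $\mathcal P=\bigcup_k\mathcal P_k$, and let $\{\xi_t\}$ be any sequence in $\mathbb R^m$.

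i) We have

$$\frac1{2K}\limsup_{I\in\mathcal P}R_I\ \le\ \limsup_{t\to\infty}\delta(Y_t)\ \le\ 12^mK\limsup_{I\in\mathcal P}R_I.\tag{8}$$

The same inequalities hold with suprema in place of upper limits.

ii) $Y_t\to y^*\mathbf 1$ for some $y^*\in\mathbb R$ if and only if $\sum_t\pi_t^T\xi_t$ converges and $R_I\to0$ along $\mathcal P$. In that case $y^*=\sum_{t\ge0}\pi_t^T\xi_t$.

*Proof:* See Appendix A. □

The condition $R_I\to0$ is of Kushner–Clark type [11], [21], with $m-1$ time scales determined by the matrices.

Define $C^0_t=\mathbf 1\pi_t^T$. For $1\le k<m$, define $C^k_t=\Phi_{v,t}$, where $v$ is the right endpoint of the block of $\mathcal P_k$ containing $t$. These matrices depend only on $\{A_t\}$, and $\|C^k_t\|\le K$.

*Corollary 5:* Under the assumptions of Theorem 4, if the $m$ series $\sum_tC^k_t\xi_t$, $0\le k<m$, converge, then $\{Y_t\}$ reaches consensus.

*Proof:* For $I\in\mathcal P_k$, the sum in (7) is a segment of the $k$th series. The Cauchy criterion gives $R_I\to0$, and Theorem 4-ii) applies. □

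### B. Independent Inputs

For independent inputs, Theorem 4 gives an analogue of Prokhorov's criterion for the strong law of large numbers [17]. By (5), the initial state does not affect whether consensus occurs, so we take $Y_0=0$. For $I=[u,v]$, let $S_I=\sum_{s\in I}\Phi_{v,s}\xi_s$.

*Corollary 6:* Under the assumptions of Theorem 4, let $\xi_1,\xi_2,\dots$ be independent and symmetric. Then consensus holds w.p.1 if and only if

$$\sum_tE\min\{1,(\pi_t^T\xi_t)^2\}<\infty\qquad\text{and}\qquad\sum_{I\in\mathcal P}P(\delta(S_I)>\epsilon)<\infty\quad\text{for all }\epsilon>0.$$

*Proof:* By the three series theorem, the first condition is equivalent to convergence of $\sum_t\pi_t^T\xi_t$ w.p.1. The variables $R_I$ belonging to one partition are independent. By the Borel–Cantelli lemmas, $R_I\to0$ w.p.1 if and only if $\sum_IP(R_I>\epsilon)<\infty$ for all $\epsilon>0$. Finally, Lévy's inequality gives

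$$P(\delta(S_I)>\epsilon)\le P(R_I>\epsilon)\le2P(\delta(S_I)>\epsilon).\qquad\square$$

## IV. Necessary and Sufficient Noise Condition

We now fix the noise and let the matrices vary. The $\sigma$-field $\mathcal G$ below represents the information on which the matrices may depend.

*Theorem 7:* Fix a mode $\mathsf M$, a $\sigma$-field $\mathcal G$, and any random vectors $\{\xi_t,t\ge1\}$ in $\mathbb R^m$. The following statements, each understood in mode $\mathsf M$, are equivalent.

i) The series $\sum_t\xi^1_t$ converges, and $\{\xi^i_t-\xi^1_t\}$ is $\mathcal G$-summable for every $i$.

ii) For every $\mathcal G$-measurable averaging sequence $\{A_t\}$, system (1) reaches consensus from every initial time and state if and only if $\{A_t\}$ is ergodic w.p.1.

iii) For every $\mathcal G$-measurable ergodic sequence of stochastic matrices, system (1) with $Y_0=0$ reaches consensus.

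If $\{\xi_t\}$ is independent of $\mathcal G$, then $\mathcal G$-summability in i) may be replaced by multiplier summability.

*Proof:* See Appendix B. □

*Remark:* Theorem 7 contains [6, Th. 3]. Let $\mathcal G$ be generated by $\{(A_t,H_t)\}$. Conditioning on $\mathcal G$ and using (2), we get for multipliers as in Definition 2

$$E\Big(\sum_{t=T}^{T'}c_{t+1}\xi^i_{t+1}\Big)^2\le2\sum_k\phi_k\sum_{t\ge T}E|H_t|^2E|V_t|^2.$$

Hence i) holds in mean square. ♢

*Remark:* The hypotheses of [6, Th. 3] do not imply consensus w.p.1. By Menshov's example [10], there is an orthogonal sequence with $\sum_tE\eta_t^2<\infty$ for which $\sum_t\eta_t$ diverges w.p.1. Multiplication by one independent random sign gives it zero mean. Then $\xi_t=\eta_te_1$ satisfies (2) but violates i) in the mode w.p.1. ♢

## V. Consensus by Stochastic Approximation

In (3), the same weights determine both the matrices and the noise input, so necessity in Theorem 7 does not carry over directly. The exact condition turns out to be the following.

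**(W)** There are processes $\nu^{ik}_t$ and $\psi^i_t$, measurable with respect to the noise process, such that

$$w^{ik}_t=\nu^{ik}_t+\psi^k_t-\psi^i_t,\qquad(k,i)\in\mathcal E,\tag{9}$$

and such that, in mode $\mathsf M$, $\psi^i_t\to0$ and the sequences $\{a_t\nu^{ik}_t\}$ and $\{\psi^i_{t+1}-\psi^i_t\}$ are multiplier summable. ♢

In particular, (W) holds if each $\{a_tw^{ik}_t\}$ is multiplier summable.

The decomposition (9) can be found from a single run of the algorithm. Call a network *basic* if it is deterministic, has no delays, and has $\mathcal E_t\equiv\mathcal E$. Let $X^\circ_t$ be the solution of (3), started from zero, for the basic network with all weights equal to $b^\circ=(\underline b+\overline b)/2$. Define its innovations by

$$\nu^{\circ ik}_t=x^{\circ k}_t+w^{ik}_t-x^{\circ i}_t.$$

*Theorem 8:* Assume (A0) and use rule (SU). In any mode $\mathsf M$, the following are equivalent.

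i) Condition (W) holds.

ii) Algorithm (3) reaches consensus for every ergodic network and every initial state.

iii) Algorithm (3) with $X_0=0$ reaches consensus for every basic network.

iv) $\{X^\circ_t\}$ reaches consensus and each $\{a_t\nu^{\circ ik}_t\}$ is multiplier summable.

*Proof:* See Appendix C. □

Basic networks satisfy (A2). So under (A1), by (6), condition (W) is necessary and sufficient for consensus over all networks satisfying (A2). This is the exact form of [6, Th. 14].

*Remark:* The term $\psi$ cannot be omitted. Take $a_t=1/(t+1)$, $\nu=0$, $\psi^1_t=1/\log(t+2)$, and $\psi^i_t=0$ for $i\ne1$. Then (W) holds, although $\sum_ta_tw^{ik}_t$ diverges on every link incident to node 1. ♢

*Theorem 9:* Assume (A0) and use rule (AU).

a) Assume (A1). Consider all networks satisfying (A2), restricted in the mode $L^p$ to those with $E\Delta^{p\gamma}<\infty$. Algorithm (3) reaches consensus in mode $\mathsf M$ for all these networks and all initial states if and only if (W) holds in that mode.

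b) Suppose $\sum_ta_t^2<\infty$ and, for some constant $\sigma$,

$$E\Big(\sum_tc_tw^{ik}_t\Big)^2\le\sigma^2\sum_tc_t^2\tag{10}$$

for all links and all finitely supported real sequences $\{c_t\}$. Then (3) reaches mean square consensus for every ergodic network and every square integrable initial state.

*Proof:* See Appendix C. □

*Remark:* Zero mean noise with bounded variances and summable correlations satisfies (10). By b) and (6), [6, Th. 15] therefore holds without its moment assumption on the connectivity intervals. It also holds without the assumption that the matrices are nonnegative after a deterministic time. ♢

## VI. Correlated Noises

The preceding theorems allow results on series to be applied to switching networks. The next proposition collects classical facts. It rests on the little Grothendieck theorem [16], the Rademacher–Menshov theorem [10], and an orthogonal dilation in the spirit of [14].

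*Proposition 10:* A square integrable sequence $\{\eta_t\}$ is multiplier summable in mean square if and only if there are $\kappa_t\ge0$ with $\sum_t\kappa_t<\infty$ and

$$E\Big(\sum_tc_t\eta_t\Big)^2\le\sum_t\kappa_tc_t^2\tag{11}$$

for all finitely supported real $\{c_t\}$. Such a sequence is also multiplier summable w.p.1 if it is zero mean Gaussian, or if $\sum_t\kappa_t\log^2(t+2)<\infty$.

*Proof:* See Appendix D. □

Under (A1) and (10), the sequence $\eta_t=a_tw^{ik}_t$ satisfies (11) with $\kappa_t=\sigma^2a_t^2$. So (W) holds w.p.1, and under (A2) both rules give consensus w.p.1. This covers the independent and the correlated link noises of [6].

*Corollary 11:* Assume (A0). If the link noises are jointly Gaussian with zero mean and arbitrary covariance, then (W) holds in mean square if and only if it holds w.p.1.

*Proof:* We use Theorem 8-iv). The variables $X^\circ_t$ and $\nu^{\circ ik}_t$ are jointly Gaussian, so for their linear combinations convergence w.p.1 implies mean square convergence.

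Conversely, suppose iv) holds in mean square. By Proposition 10, each $\{a_t\nu^{\circ ik}_t\}$ is multiplier summable w.p.1. Since

$$x^{\circ i}_{t+1}-x^{\circ i}_t=b^\circ\sum_{k:(k,i)\in\mathcal E}a_t\nu^{\circ ik}_t,\tag{12}$$

$X^\circ_t$ converges w.p.1. Its limit equals the mean square limit, which is a multiple of $\mathbf 1$. □

Now let each link noise be zero mean and wide sense stationary, with spectral measure $\mu_{ik}$ on the circle, and suppose these measures are not all zero. Let $Q(h)$ be the supremum of $\mu_{ik}(J)$ over all links and all arcs $J$ of length $h$. Define

$$D=\liminf_{h\downarrow0}\frac{\log Q(h)}{\log h}\in[0,1].$$

*Theorem 12:* Assume (A0)–(A1), and let the stationary noises on different links be uncorrelated processes.

a) If $\gamma>1-D/2$, then (W) holds in mean square and w.p.1.

b) If (W) holds in mean square, then each $\{a_tw^{ik}_t\}$ is multiplier summable in mean square, and $Q(h)=o(h^{2-2\gamma})$ as $h\downarrow0$. In particular, if $\gamma<1-D/2$, mean square consensus fails for some basic network.

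*Proof:* See Appendix D. □

Summable correlations give a bounded spectral density, and hence $D=1$. Theorem 12 also allows unbounded densities and singular spectral measures.

*Example:* Let $1/2<H<1$, and suppose the covariances satisfy $|r(t)|\le C(1+|t|)^{2H-2}$. By (D.2) below, $D\ge2-2H$, so $\gamma>H$ is sufficient. Taking $H=3/4$ completes the example of Section I.

If moreover $r(t)\ge c(1+|t|)^{2H-2}$ with $c>0$, as for fractional Gaussian noise, then the variance of $\sum_{t=N}^{2N-1}a_tw^{ik}_t$ is at least a positive multiple of $N^{2H-2\gamma}$. By b), the condition $\gamma>H$ is then also necessary for (W) in mean square. ♢

## VII. Concluding Remarks

We reduced a perturbed ergodic averaging recursion to finitely many ordinary series, and used the reduction to obtain exact noise conditions for consensus. Theorem 4 is exact for an individual matrix sequence. Theorems 7, 8 and 9-a) are exact for classes of networks, and a particular member of such a class may tolerate more noise.

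We have not given new connectivity criteria, but any criterion for ergodicity can be combined with Theorems 7 and 8. The results for (3) require bounded delays and a network independent of the noise. We do not know the best dependence on $m$ in (8).

## Appendix A: Proof of Theorem 4

For a linear map $M$ between finite dimensional normed spaces, its approximation numbers [15] are

$$\sigma_k(M)=\inf\{\|M-L\|:\operatorname{rank}L<k\},$$

where the norm is the operator norm for those spaces. Thus $\sigma_1(M)=\|M\|$, and composing $M$ on either side with a contraction does not increase $\sigma_k$. The identity of an $r$-dimensional space has $\sigma_k=1$ for $k\le r$, since a map of rank less than $r$ has a nonzero kernel.

*Lemma A.1:* Let $M:F_0\to F_1$ and $P:F_1\to F_2$ be linear contractions between $r$-dimensional normed spaces, and let $y\in F_0$.

a) $\|My\|\ge\sigma_r(M)\|y\|$.

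b) If $0<\epsilon\le1/2$, $\sigma_k(PM)\ge\epsilon$, and $\sigma_{k+1}(M)<\epsilon/4$, then

$$\|My\|\le\frac3{2\epsilon}\|PMy\|+\frac12\|y\|.$$

*Proof:* For $z\ne0$, choose a linear functional $f$ with $f(z)=1$ and $\|f\|=1/\|z\|$, and set $\Pi_zx=x-f(x)z$. Since $\Pi_zz=0$, this map lowers the dimension of every subspace containing $z$.

For a), let $y\neq0$. The map $M\Pi_y$ has rank less than $r$, and $\|M-M\Pi_y\|=\|My\|/\|y\|$.

For b), put $\kappa=\epsilon/4$ and choose $L$ of rank at most $k$ with $\|M-L\|\le\kappa$. Then $\|L\|\le1+\kappa$. If $z=Ly\ne0$, the map $P\Pi_zL$ has rank less than $k$, so

$$\epsilon\le\|PM-PL\|+\|PL-P\Pi_zL\|\le\kappa+(1+\kappa)\frac{\|Pz\|}{\|z\|}.$$

Hence $\|Ly\|\le\frac{1+\kappa}{\epsilon-\kappa}\|PLy\|$, which also holds if $Ly=0$. It follows that

$$\|My\|\le\frac{1+\kappa}{\epsilon-\kappa}\big(\|PMy\|+\kappa\|y\|\big)+\kappa\|y\|=\frac{4+\epsilon}{3\epsilon}\|PMy\|+\frac{1+\epsilon}3\|y\|.$$

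Since $\epsilon\le1/2$, this proves b). □

*Proof of Theorem 4:*

Step 1) *Norms.* The matrices act on $F=\mathbb R^m/\mathbb R\mathbf 1$, which has dimension $r=m-1$. Following a standard renorming, give $F$ at time $t$ the norm

$$\|y\|_t=\sup_{t'\ge t}\delta(\Phi_{t',t}y).$$

By (4), $\delta(y)\le\|y\|_t\le K\delta(y)$. Each $\Phi_{t,s}$ is a contraction from $(F,\|\cdot\|_s)$ to $(F,\|\cdot\|_t)$. All approximation numbers below refer to these norms. In particular,

$$\sigma_k(\Phi_{v',u'})\ge\sigma_k(\Phi_{v,u})\qquad\text{if }[u',v']\subset[u,v].\tag{A.1}$$

Step 2) *Partitions.* Let $\mathcal P_0=\{[0,\infty)\}$. For $k=1,\dots,r$, divide each $I\in\mathcal P_{k-1}$ as follows. Starting at its left endpoint $u$, take the longest interval $[u,v]\subset I$ with

$$\sigma_k(\Phi_{v,u})\ge4^{-k},\tag{A.2}$$

and repeat from $v+1$ if $v+1\in I$. The resulting intervals form $\mathcal P_k$.

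They are nonempty because $\sigma_k(\Phi_{u,u})=1$. They are finite because ergodicity gives $\sigma_1(\Phi_{v,u})\to0$ as $v\to\infty$. By maximality,

$$\sigma_k(\Phi_{v+1,u})<4^{-k}\qquad\text{if }v+1\in I.\tag{A.3}$$

In a fixed basis of $F$, the suprema and infima defining $\sigma_k$ may be restricted to rational vectors and matrices. So the partitions depend measurably on $\{A_t\}$.

Step 3) *Decomposition within a block.* For a block $I$ with left endpoint $u$, and $t\in I$, define

$$Y^I_t=\sum_{s=u}^t\Phi_{t,s}\xi_s,\qquad N_I=\sup_{t\in I}\|Y^I_t\|_t.$$

If $I=[u,v]$ is finite, then (7) gives

$$\|\Phi_{v,t}Y^I_t\|_v\le KR_I,\qquad t\in I.\tag{A.4}$$

Suppose $I\in\mathcal P_k$ with $0\le k<r$, and let $J_j=[u_j,v_j]$, $j=1,2,\dots$, be its successive blocks in $\mathcal P_{k+1}$. Put $z_1=0$ and $z_j=A_{u_j-1}Y^I_{u_j-1}$ for $j>1$. Then

$$Y^I_t=\Phi_{t,u_j}z_j+Y^{J_j}_t,\qquad t\in J_j.$$

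Write $\zeta_j=\|z_j\|_{u_j}$. The last identity gives

$$\|Y^I_t\|_t\le\zeta_j+N_{J_j},\qquad t\in J_j,\tag{A.5}$$

and, whenever $J_{j+1}$ exists,

$$\zeta_{j+1}\le\|\Phi_{u_{j+1},u_j}z_j\|_{u_{j+1}}+N_{J_j}.\tag{A.6}$$

Step 4) *Downward induction.* Let $\overline R_I=\max\{R_J:J\in\mathcal P,\ J\subset I\}$. Define $\lambda_r=4^r$ and $\lambda_k=3\cdot4^k+3\lambda_{k+1}$ for $1\le k<r$. We claim that

$$N_I\le\lambda_kK\overline R_I,\qquad I=[u,v]\in\mathcal P_k,\quad1\le k\le r.\tag{A.7}$$

For $k=r$, (A.1) and (A.2) give $\sigma_r(\Phi_{v,t})\ge4^{-r}$ for $t\in I$. The claim follows from Lemma A.1-a) and (A.4).

Let $k<r$ and assume the claim for $k+1$. When $J_{j+1}$ exists, take

$$M=\Phi_{u_{j+1},u_j},\qquad P=\Phi_{v,u_{j+1}}.$$

By (A.1)–(A.3), $\sigma_k(PM)\ge4^{-k}$ and $\sigma_{k+1}(M)<4^{-k-1}$. The vector $PMz_j$ is zero for $j=1$ and equals $\Phi_{v,u_j-1}Y^I_{u_j-1}$ otherwise, so its norm is at most $KR_I$ by (A.4). Lemma A.1-b) and (A.6) now yield

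$$\zeta_{j+1}\le\tfrac12\zeta_j+\big(\tfrac32\,4^k+\lambda_{k+1}\big)K\overline R_I.$$

Since $\zeta_1=0$, we get $\zeta_j\le(3\cdot4^k+2\lambda_{k+1})K\overline R_I$ for all $j$. Then (A.5) proves (A.7). Solving the recursion gives

$$\lambda_1\le\sum_{k=1}^r12^k\le12^m/11.$$

Step 5) *Proof of i).* Apply Step 3 to $I=[0,\infty)$, for which $Y^I_t=Y_t$. By (A.3) with $k=1$ and (A.6),

$$\zeta_{j+1}\le\tfrac14\zeta_j+N_{J_j}.$$

Together with (A.5) and (A.7), this gives

$$\limsup_t\delta(Y_t)\le\tfrac73\limsup_jN_{J_j}\le\tfrac73\lambda_1K\limsup_{I\in\mathcal P}R_I.$$

The same holds for suprema, since $\zeta_1=0$. This proves the upper bounds. The lower bounds follow from (4) and the identity

$$\sum_{s=u}^t\Phi_{v,s}\xi_s=\Phi_{v,t}Y_t-\Phi_{v,u-1}Y_{u-1},$$

in which the last term is absent when $u=0$.

Step 6) *Proof of ii).* By (5),

$$\pi_t^TY_t=\sum_{s=0}^t\pi_s^T\xi_s,\qquad\|Y_t-(\pi_t^TY_t)\mathbf 1\|\le(1+K)\delta(Y_t).$$

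So $Y_t\to y^*\mathbf 1$ if and only if $\delta(Y_t)\to0$ and the series converges to $y^*$. Now apply i). □

## Appendix B: Proof of Theorem 7

*Lemma B.1:* a) Let $\{\eta_t\}$ be $\mathcal G$-summable in $L^p$. Define

$$\rho_T(\eta)=\sup\Big\|\sum_{t=T}^{T'}c_t\eta_t\Big\|_{L^p},$$

where the supremum is over $T'\ge T$ and all multipliers in Definition 2. Then $\rho_T(\eta)$ is finite and tends to zero as $T\to\infty$.

b) Let $\{\eta_t\}$ be multiplier summable in mode $\mathsf M$ and independent of $\mathcal G$. Let the $g_t$ be $\mathcal G$-measurable, with $\Gamma=\sup_t|g_t|<\infty$ w.p.1. In the mode $L^p$, assume also $\Gamma\in L^p$. Then $\{g_t\eta_t\}$ is $\mathcal G$-summable in mode $\mathsf M$.

*Proof:* a) If $\rho_T(\eta)$ does not tend to zero, there are $\epsilon>0$, infinitely many disjoint finite intervals, and multipliers on each of them whose sums have norm above $\epsilon$. Joining these multipliers, with zeros elsewhere, gives a series that is not Cauchy. This is a contradiction. Finiteness for all $T$ follows because each $\eta_t\in L^p$.

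b) Let $\{c_t\}$ be $\mathcal G$-measurable multipliers. The sequence $\{c_tg_t\}$ is bounded w.p.1 and independent of $\{\eta_t\}$. In the mode w.p.1, the claim follows from Fubini's theorem. In the mode $L^p$, conditioning on $\mathcal G$ gives

$$\Big\|\sum_{t=T}^{T'}c_tg_t\eta_t\Big\|_{L^p}\le\|\Gamma\|_{L^p}\,\rho_T(\eta),$$

where $\rho_T$ is formed with deterministic multipliers. Apply a). □

*Proof of Theorem 7:* i) ⇒ ii). Suppose $\{A_t\}$ is ergodic w.p.1. By shifting time, we may take the initial time to be zero. Since $A_t\mathbf 1=\mathbf 1$, the process $Y_t-(\sum_{s=1}^t\xi^1_s)\mathbf 1$ solves (1) with input $\xi_t-\xi^1_t\mathbf 1$. We may therefore assume that every coordinate of $\{\xi_t\}$ is $\mathcal G$-summable.

Consider the mode w.p.1. The entries of the matrices $C^k_t$ are $\mathcal G$-measurable and bounded by $K$; we set them to zero on the null set where they are undefined. Hence all $m$ series in Corollary 5 converge w.p.1, and consensus follows.

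In the mode $L^p$, we split off a tail as in [6, App. A]. With $\xi_0=Y_0$, the series $y^*=\sum_{s\ge0}\pi_s^T\xi_s$ converges in $L^p$. For $t>T$,

$$Y_t-y^*\mathbf 1=(\Phi_{t,T}-\mathbf 1\pi_T^T)Y_T+\sum_{s=T+1}^t\Phi_{t,s}\xi_s-\mathbf 1\sum_{s>T}\pi_s^T\xi_s.$$

The first term is bounded by $2K\|Y_T\|$ and tends to zero w.p.1, hence in $L^p$. Each coordinate of the remainder has $L^p$ norm at most $2K\sum_j\rho_{T+1}(\xi^j)$. Letting $t\to\infty$ and then $T\to\infty$ proves consensus.

Conversely, suppose consensus holds from every initial time and state. The solutions started from $e_i$ and from $0$ at time $s$ differ by $\Phi_{t,s}e_i$. So $\delta(\Phi_{t,s}e_i)\to0$ in probability, and hence w.p.1 along a subsequence. By (4), the whole sequence tends to zero w.p.1. There are countably many pairs $(s,i)$, so $\{A_t\}$ is ergodic w.p.1.

ii) ⇒ iii). This is a special case.

iii) ⇒ i). Take $\mathcal G$-measurable $c_t\in[0,1]$, and set $q_t=e_1+c_t(e_i-e_1)$ and $A_t=\mathbf 1q_t^T$. These matrices are stochastic and ergodic, and

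$$q_t^TY_t=\sum_{s=1}^t\big[\xi^1_s+c_s(\xi^i_s-\xi^1_s)\big].$$

This series converges because $|q_t^TY_t-y^*|\le\|Y_t-y^*\mathbf 1\|$. Taking $c_t\equiv0$ gives convergence of $\sum_t\xi^1_t$. Subtracting this series, and splitting general multipliers into positive and negative parts, gives i).

The last assertion of the theorem is Lemma B.1-b) with $g_t\equiv1$. □

## Appendix C: Proofs of Theorems 8 and 9

For a basic network, let $B_t$ be the $n\times n$ matrix with off-diagonal entries $b_{ik}(t)$ and zero row sums. Put $\tau_t=\sum_{j<t}a_j$.

*Lemma C.1:* Assume (A0). There are $C,\lambda>0$ such that, for every basic network, the backward products of $\{I_n+a_tB_t\}$ satisfy

$$\delta(\Phi_{t,s}y)\le Ce^{-\lambda(\tau_t-\tau_s)}\delta(y).$$

In particular, every basic network is ergodic.

*Proof:* Put $b=n\overline b$. Choose $t_1$ such that $a_t\le\min\{1,1/(2b)\}$ for $t\ge t_1$. From that time on, the factors are stochastic, with diagonal entries at least $1-ba_t\ge e^{-2ba_t}$.

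Let $s\ge t_1$ and $1\le\tau_t-\tau_s\le2$. Expand the product, and keep only the terms with no off-diagonal factor or with exactly one. This gives

$$\Phi_{t,s}(i,i)\ge e^{-4b},\qquad\Phi_{t,s}(i,k)\ge\underline b\,e^{-4b}\quad\text{for }(k,i)\in\mathcal E.$$

By strong connectivity, a product over $n-1$ consecutive intervals of this kind has all entries at least some fixed $\kappa\in(0,1)$. It therefore contracts $\delta$ by the factor $1-\kappa$.

Any interval after $t_1$ splits into such groups, each of $\tau$-length at most $2(n-1)$, and a remainder of bounded $\tau$-length. This gives the estimate, with the factors before $t_1$ absorbed into $C$. Since $\tau_t\to\infty$, (5) shows that every noiseless trajectory converges to a multiple of $\mathbf 1$. The stacked matrices are then ergodic as well. □

*Proof of Theorem 8:* i) ⇒ ii). Let $\mathcal G$ be generated by the network. Put $z^i_t=x^i_t+\psi^i_t$ for $t\ge0$, and $z^i_t=\psi^i_t=0$ for $t<0$. By (9), with $d=d^{ik}_t$,

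$$x^k_{t-d}+w^{ik}_t-x^i_t=z^k_{t-d}-z^i_t+\nu^{ik}_t+\psi^k_t-\psi^k_{t-d}.$$

So the stacked vector of the $z^i_t$ solves (1) with matrices $\mathbf A_t$. The first $n$ coordinates of its input are

$$\begin{aligned}\xi^i_{t+1}={}&(\psi^i_{t+1}-\psi^i_t)+\sum_k\frac{a_{\theta^i_t}}{a_t}\,b_{ik}(t)\,a_t\nu^{ik}_t\\&+\sum_k\sum_{l=1}^{d^*}a_{\theta^i_t}b_{ik}(t)1_{\{l\le d^{ik}_t\}}\big(\psi^k_{t-l+1}-\psi^k_{t-l}\big),\end{aligned}\tag{C.1}$$

and the others are zero.

Under (SU), each term in (C.1) is a multiplier summable sequence independent of $\mathcal G$, multiplied by uniformly bounded $\mathcal G$-measurable coefficients. By Lemma B.1-b), the input is $\mathcal G$-summable. Theorem 7 gives consensus of the $z^i_t$, and $\psi^i_t\to0$ gives consensus of the $x^i_t$.

ii) ⇒ iii). This follows from Lemma C.1.

iii) ⇒ iv). The network defining $X^\circ_t$ is basic, so $\{X^\circ_t\}$ reaches consensus. Denote its matrix $B_t$ by $B^\circ$ and its backward products by $\Phi^\circ_{t,s}$. By strong connectivity, there is a positive probability vector $\pi^\circ$ with $\pi^{\circ T}B^\circ=0$.

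Fix $(k,i)\in\mathcal E$ and deterministic $|c_t|\le1$. We construct a basic network whose trajectory determines the partial sums of $\sum_tc_ta_t\nu^{\circ ik}_t$. Put $g=e_k-e_i$ and

$$q_t^T=\sum_{s\ge t}a_sc_s\,g^T\Phi^\circ_{s,t}.$$

We have $|g^Ty|\le2\delta(y)$ and

$$\sum_{s\ge t}a_se^{-\lambda(\tau_s-\tau_t)}\le\lambda^{-1}e^{\lambda\sup_ja_j}.$$

So Lemma C.1 shows that $q_t$ is well defined and bounded in $t$. Moreover,

$$q_t^T\mathbf 1=0,\qquad q_t^T=q_{t+1}^T(I_n+a_tB^\circ)+a_tc_tg^T.\tag{C.2}$$

For small $\epsilon>0$, each $\hat\pi_t=\pi^\circ+\epsilon q_t$ is a probability vector with entries at least $\frac12\min_j\pi^{\circ j}$. Change only the weight of link $(k,i)$, setting

$$b_{ik}(t)=b^\circ+h_t,\qquad h_t=\epsilon c_t/\hat\pi^i_{t+1}.$$

For $\epsilon$ small enough these weights lie in $[\underline b,\overline b]$, so they define a basic network. Its matrices are $B_t=B^\circ+h_te_ig^T$, and (C.2) gives

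$$\hat\pi_{t+1}^T(I_n+a_tB_t)=\hat\pi_t^T.$$

Let $X_t$ be its trajectory from zero, and put $Z_t=X_t-X^\circ_t$. Subtracting the two recursions gives

$$Z_{t+1}=(I_n+a_tB_t)Z_t+a_th_t\nu^{\circ ik}_te_i.$$

Consequently,

$$\hat\pi_t^TZ_t=\epsilon\sum_{s<t}c_sa_s\nu^{\circ ik}_s.$$

By iii), $Z_t$ converges in mode $\mathsf M$ to a multiple of $\mathbf 1$. Since $\hat\pi_t$ is a probability vector, the left side converges in that mode. This proves iv).

iv) ⇒ i). Take $\nu^{ik}_t=\nu^{\circ ik}_t$ and $\psi^i_t=x^{\circ1}_t-x^{\circ i}_t$. Then (9) holds and $\psi^i_t\to0$. By (12), the increments of $\psi^i_t$ are multiplier summable. □

*Proof of Theorem 9:* a) For a basic network, $\theta^i_t=t$ and $\Delta=1$. Necessity therefore follows from Theorem 8.

For sufficiency, (A2) implies that each node has an active incoming link at least once in any $\Delta$ consecutive times. Thus

$$\theta^i_t+1\ge\lfloor t/\Delta\rfloor+1\ge(t+1)/\Delta,$$

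and (A1) gives $a_{\theta^i_t}/a_t\le(\beta/\alpha)\Delta^\gamma$. The coefficients in (C.1) are therefore bounded by $C\Delta^\gamma$, and Lemma B.1-b) applies. The network is ergodic by (6), so Theorem 7 gives consensus as before.

b) The input of the stacked system has coordinates $\sum_ka_{\theta^i_t}b_{ik}(t)w^{ik}_t$ and zeros. Condition on the $\sigma$-field $\mathcal G$ of the network and use (10). For $\mathcal G$-measurable $|c_t|\le1$, this gives

$$E\Big(\sum_{t=T}^{T'}c_ta_{\theta^i_t}b_{ik}(t)w^{ik}_t\Big)^2\le\sigma^2E\sum_{t\ge T}a_{\theta^i_t}^2b_{ik}(t)^2.$$

A node uses each step size index at most once with an active link. So the sum on the right is the tail of a series bounded by $\overline b^{\,2}\sum_ja_j^2$, and its expectation tends to zero by dominated convergence. The input is thus $\mathcal G$-summable in mean square, and Theorem 7 applies. □

## Appendix D: Proofs of Proposition 10 and Theorem 12

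*Proof of Proposition 10:* Sufficiency of (11) follows from the Cauchy criterion.

For necessity we use the little Grothendieck theorem [16, Sec. 5]. It states that for a linear map $T$ from $\mathbb R^N$ with the maximum norm to a real Hilbert space, there is a probability vector $(\lambda_t)$ such that

$$\|Tc\|^2\le\frac\pi2\|T\|^2\sum_t\lambda_tc_t^2.$$

Apply it to $Tc=\sum_{t<N}c_t\eta_t\in L^2$. By Lemma B.1-a), $\|T\|\le\rho_0(\eta)<\infty$ for all $N$. Let $N\to\infty$ along a subsequence on which every coordinate of the probability vector converges. The limits sum to at most one, which gives (11) with summable $\kappa_t$.

By (11), the kernel $\kappa_t1_{\{s=t\}}-E\eta_s\eta_t$ is positive semidefinite. On an extension of the probability space, take a zero mean Gaussian sequence $\{\eta'_t\}$ with this covariance, independent of $\{\eta_t\}$. Each of the two sequences $\{\eta_t\pm\eta'_t\}$ is orthogonal, with second moments $\kappa_t$.

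Let $|c_t|\le1$. If $\{\eta_t\}$ is zero mean Gaussian, each of these sequences has independent terms, and $\sum_tc_t(\eta_t\pm\eta'_t)$ converges w.p.1 by Kolmogorov's theorem. If $\sum_t\kappa_t\log^2(t+2)<\infty$, the same conclusion follows from the Rademacher–Menshov theorem [10]: an orthogonal series $\sum_t\zeta_t$ converges w.p.1 whenever $\sum_tE\zeta_t^2\log^2(t+2)<\infty$. Averaging the two series completes the proof. □

*Proof of Theorem 12:* Fix a link, and write $w_t$ and $\mu$ for its noise and spectral measure.

a) We use Gallagher's argument for the large sieve [5]. Let $f(\lambda)=\sum_{j=0}^{N-1}c_je^{\mathrm ij\lambda}$, and divide the circle into $N$ arcs of length $2\pi/N$. On each arc $J$,

$$\sup_J|f|^2\le\frac N{2\pi}\int_J|f|^2d\lambda+2\int_J|f||f'|\,d\lambda.$$

Sum over the arcs and use the Cauchy–Schwarz inequality and Parseval's identity. For every $s$, this gives

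$$E\Big(\sum_{j=0}^{N-1}c_jw_{s+j}\Big)^2=\int|f|^2d\mu\le(1+4\pi)N\,Q(2\pi/N)\sum_jc_j^2.\tag{D.1}$$

Choose $D'$ with $2-2\gamma<D'<D$, so that $Q(h)\le Ch^{D'}$. Split a finite sum $\sum_tc_ta_tw_t$ into its parts $U_j$ over the blocks $2^j\le t+1<2^{j+1}$. We have

$$E\Big(\sum_jU_j\Big)^2\le\frac{\pi^2}6\sum_j(j+1)^2EU_j^2.$$

Applying (D.1) to each block shows that $\eta_t=a_tw_t$ satisfies (11) with

$$\kappa_t=C(t+1)^{1-D'-2\gamma}\log^2(t+2).$$

The exponent is less than $-1$. By Proposition 10, (W) holds with $\psi=0$, in mean square and w.p.1.

b) By strong connectivity, the link lies on a simple directed cycle. When (9) is summed around this cycle, the terms in $\psi$ cancel. So the sum of the noises on the cycle, multiplied by $a_t$, is multiplier summable in mean square. Different links are uncorrelated, so the second moments of their weighted sums add. Hence $\eta_t=a_tw_t$ is itself multiplier summable in mean square.

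Let $J$ be an arc of length $h\le1$ with center $\lambda_0$, and put $N=\lfloor1/h\rfloor$. For $\lambda\in J$, the phases $t(\lambda-\lambda_0)$, $N\le t<2N$, lie in an interval of length at most $1/2$. Therefore

$$\frac{N^2}4\mu(J)\le\int\Big|\sum_{t=N}^{2N-1}e^{\mathrm it(\lambda-\lambda_0)}\Big|^2d\mu(\lambda)=E\Big|\sum_{t=N}^{2N-1}e^{-\mathrm it\lambda_0}w_t\Big|^2.\tag{D.2}$$

This inequality uses only stationarity.

On the range of summation, $a_t\ge\alpha(2N)^{-\gamma}$. Treating real and imaginary parts separately, we bound the right side of (D.2) by $2\alpha^{-2}(2N)^{2\gamma}\rho_N(\eta)^2$, uniformly in $\lambda_0$. Lemma B.1-a) then gives $Q(h)=o(h^{2-2\gamma})$, and so $D\ge2-2\gamma$. The last assertion follows from Theorem 8. □
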